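# Exact minimax risk of parametrically guided estimation in varying coefficient models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a varying coefficient model, a parametric guide changes the leading bias of the local linear estimator of its own coefficient and leaves all asymptotic variances unchanged. We determine how much more any estimator can gain from the guides. For a fixed number of coefficients, exponential family responses, a regular random design and guides from a finite-dimensional linear space, we find the local minimax integrated risk with its exact constant. Each coefficient may have its own integer Sobolev order, at least two, and its own guide error. One estimator, which uses neither these quantities nor the weights in the loss, attains the constant up to an additive term of order $(\log n)^2/n$. For order two, the other guides lower the optimal risk of a coefficient if and only if one of their errors falls below an explicit threshold. When none does, the worst-case first-order risk of the guided local linear estimator is 1.093 times the optimum. Otherwise the ratio is larger, and it has no upper bound that holds over all designs.

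**Keywords:** adaptive estimation; minimax lower bound; parametrically guided estimation; Pinsker constant; quasi-likelihood; varying coefficient model

## 1. Introduction

An analyst who knows the approximate shape of a regression curve can fit that shape parametrically and smooth only what remains. This device was introduced for densities by Hjort and Glad (1995), and was carried to regression by Glad (1998) and to quasi-likelihood by Fan, Wu, and Feng (2009). Lee, Mammen, Nielsen, and Park (2020) and Hong, Lee, and Park (2023) choose the member of the parametric family that minimizes the leading bias. In all of this work the guide acts on the bias and the first-order variance stays the same.

Davenport, Maity, and Wu (2015) developed the method for varying coefficient models (VCMs), with one guide $\theta_{jg}$ for each coefficient function $\theta_j$. The integrated squared bias of their estimator of $\theta_j$ is proportional to $\int(\theta_j''-\theta_{jg}'')^2$, and its variance is that of the unguided estimator of Cai, Fan, and Li (2000). Each guide therefore serves only its own coefficient. The estimators of different coefficients are correlated, however, so an accurate guide for one of them reveals part of the noise in the others. In the extreme case where some coefficients are exactly parametric, one obtains a semivarying coefficient model (Zhang, Lee, and Song 2002). We ask what can be achieved when the guides are only approximate and it is not known which of them are good.

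The optimality theory for VCMs concerns rates. Fan and Zhang (1999) showed that a two-step procedure recovers the optimal rate for a coefficient that is smoother than the rest, and Klopp and Pensky (2015) obtained minimax bounds in high dimensions. Rates cannot measure the effect of a fixed, imperfect guide, which changes only a constant. Exact constants are known for a single curve (Pinsker 1980; Golubev and Nussbaum 1990; Efromovich and Pinsker 1996). They are also known for additive models, where each component can be estimated as well as if the others were given (Horowitz, Klemelä, and Mammen 2006). The closest result to ours is that of Matsuda (2024). For a Gaussian sequence model with white vector noise, he proved that the blockwise Efron–Morris estimator is exactly minimax over a multivariate Sobolev ellipsoid under the corresponding quadratic loss. A guided VCM has a separate constraint for every coefficient, and these may be of different orders and sizes. Its noise is correlated, varies with the index and need not be Gaussian. In general no change of coordinates separates the problem into scalar ones.

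In this paper we solve that problem for a fixed number of coefficients and linear guide families, under the regularity conditions of Section A.1. We prove a lower bound for all estimators in exponential families and construct a quasi-likelihood estimator that attains it adaptively. We then show exactly when the guides interact. We also find the exact constant when the coefficients have different smoothness, the setting of Fan and Zhang (1999). The lower bound builds on the localization of Golubev and Nussbaum (1990) and the van Trees argument of Belitser and Levit (1995). The estimator uses the shrinkage rule of Efron and Morris (1972) on weakly geometric blocks (Cavalier and Tsybakov 2001), as Matsuda does.

Section 2 gives the framework, the estimator and the two main theorems. Section 3 measures the efficiency of guided local fitting, Section 4 works out three examples, and Section 5 discusses the scope of the results. Conditions and proofs are in the Appendix.

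## 2. Optimal Guided Estimation for Varying Coefficient Models

We observe $n$ independent copies of $(\mathbf X,T,Y)$, with $\mathbf X\in\mathbb R^p$, $p=q+1$ and $T\in[0,1]$. The model is

$$E(Y\mid \mathbf X,T)=\mu\{\mathbf X^T\theta(T)\},\qquad \theta=(\theta_0,\dots,\theta_q)^T,$$

where $\mu$ is a known inverse link. The quasi-likelihood is specified by a working variance function $V$, and we put $a=\mu'/V(\mu)$.

### 2.1. Framework and the Risk Bound

With $a$ and $\mu'$ evaluated at $\mathbf X^T\theta(t)$, and $f$ the density of $T$, define

$$\Gamma_\theta(t)=f(t)E(a\mu'\,\mathbf X\mathbf X^T\mid T=t),\qquad 
\Lambda_\theta(t)=f(t)E\{a^2\operatorname{var}(Y\mid\mathbf X,T)\,\mathbf X\mathbf X^T\mid T=t\},$$

and $\Sigma_\theta=\Gamma_\theta^{-1}\Lambda_\theta\Gamma_\theta^{-1}$. Up to a kernel constant, $\Sigma_\theta$ is the covariance matrix in Theorem 2.1 of Davenport et al. (2015). It equals $\Gamma_\theta^{-1}$ when $V$ is correct.

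The guides belong to a finite-dimensional linear space $\mathcal G$ of Lipschitz functions. This covers fixed guides and polynomial guides with unknown coefficients. Fix $B$, $\bar\beta$ and $\bar\rho$. For integers $2\le\beta_j\le\bar\beta$ and numbers $0\le\rho_j\le\bar\rho$, let $\Theta(\beta,\rho)$ consist of those $\theta$ for which every $\theta_j$ has supremum norm and Lipschitz constant at most $B$, and

$$\theta_j=\theta_{jg}+\eta_j,\qquad \theta_{jg}\in\mathcal G,\qquad \int_0^1\{\eta_j^{(\beta_j)}(t)\}^2dt\le\rho_j^2. \tag{1}$$

Derivatives are taken in the Sobolev sense. We call $\rho_j$ the error of the $j$th guide. It may depend on $n$, and $\rho_j=0$ describes an exact guide, up to a polynomial of degree less than $\beta_j$.

For a fixed positive semidefinite matrix $W$, the loss is

$$\|\hat\theta-\theta\|_W^2=\int_0^1(\hat\theta-\theta)^TW(\hat\theta-\theta)\,dt .$$

The choice $W=e_je_j^T$, with $e_j$ a coordinate vector, gives the loss for one coefficient. The choice $W=E(\mathbf X\mathbf X^T)$ gives the criterion by which Davenport et al. select their bandwidth.

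For matrices $S\succeq0$ and $\Sigma\succ0$, write $S:\Sigma=S(S+\Sigma)^{-1}\Sigma$ for their parallel sum (Anderson and Duffin 1969). Let $d\lambda=dt\,d\omega/\pi$ on $[0,1]\times(0,\infty)$. A measurable function $S(t,\omega)\succeq0$ is *feasible* if $\int\omega^{2\beta_j}S_{jj}\,d\lambda\le\rho_j^2$ for every $j$. Define

$$\mathcal P_n(\Sigma)=\sup_{S\text{ feasible}}\int\operatorname{tr}\big[W\{S(t,\omega):n^{-1}\Sigma(t)\}\big]\,d\lambda. \tag{2}$$

One may read $S(t,\omega)$ as the covariance of the guide residuals at location $t$ and frequency $\omega$. For $p=1$, $W=1$ and $v=\int\Sigma(t)\,dt$, formula (2) reduces to Pinsker's expression

$$\operatorname{Pin}(\beta,\rho,v)=\{(2\beta+1)\rho^2\}^{1/(2\beta+1)}\left\{\frac{\beta v}{\pi(\beta+1)n}\right\}^{2\beta/(2\beta+1)}.$$

### 2.2. A Guided Shrinkage Estimator

The estimator uses $\mu$, $V$, $\mathcal G$, $B$, $\bar\beta$ and an integer $L\ge2$.

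**2.2.1. Linearization.** Reserve $n_0=\lceil n/L\rceil$ observations for a pilot fit, and divide $[0,1]$ into $\lceil n^{1/4}\rceil$ equal bins. On a bin $J$, let $\tilde\theta$ be a minimizer over $b\in[-B,B]^p$ of the length of

$$\Psi_J(b)=\frac1{n_0|J|}\sum_{T_i\in J}\mathbf X_i\{Y_i-\mu(\mathbf X_i^Tb)\},$$

and let $\tilde\Gamma=(n_0|J|)^{-1}\sum_{T_i\in J}(a\mu')(\mathbf X_i^T\tilde\theta)\mathbf X_i\mathbf X_i^T$. These two sums run over the pilot sample. All later sums over $i$ run over the other $n_1=n-n_0$ observations, for which we set

$$U_i=\tilde\Gamma(T_i)^{-1}\mathbf X_i\,a(\tilde u_i)\{Y_i-\mu(\tilde u_i)\},\qquad \tilde u_i=\mathbf X_i^T\tilde\theta(T_i).$$

Next divide $[0,1]$ into $L$ equal intervals $I$ with left endpoints $t_I$. Put $\omega_k=\pi Lk$. On $I$, use the orthonormal basis $\phi_{I0}=\sqrt L$ and $\phi_{Ik}(t)=\sqrt{2L}\cos\{\omega_k(t-t_I)\}$, extended by zero outside $I$. The empirical coefficients are

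$$y_{Ik}=\int\tilde\theta\,\phi_{Ik}+n_1^{-1}\sum_iU_i\phi_{Ik}(T_i)\in\mathbb R^p .$$

**2.2.2. Shrinkage towards the guides.** Let $k_0=L$ and $k_{b+1}=k_b+\lfloor k_b/L\rfloor$, stopping at the first $k_b\ge\sqrt n$. Coefficients with $k<L$ are kept unchanged. Those from the stopping point onwards are set to zero.

Consider an interval $I$ and a block $\mathcal B=\{k_b,\dots,k_{b+1}-1\}$. Let $\mathcal D\subset\mathbb R^{\mathcal B}$ be spanned by the sequences

$$\Big(\int g\,\phi_{Ik}\Big)_k\ \ (g\in\mathcal G),\qquad (k^{-r})_k,\quad \{(-1)^kk^{-r}\}_k\ \ (1\le r\le\bar\beta).$$

The first kind represents the guides, and the others represent endpoint effects. Let the $m$ columns of $O$ be an orthonormal basis of $\mathcal D^\perp$. Write $y_{\mathcal B}$ for the matrix with columns $y_{Ik}$, $k\in\mathcal B$, and define

$$\psi=O^T(\phi_{Ik})_{k\in\mathcal B},\qquad Z=y_{\mathcal B}O,\qquad \hat D=n_1^{-2}\sum_iU_iU_i^T|\psi(T_i)|^2 .$$

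If $ZZ^T$ is invertible and $ZZ^T\succeq\hat D/2$, set

$$\hat A=\{I_p-\hat D(ZZ^T)^{-1}\}Z. \tag{3}$$

Otherwise set $\hat A=Z$. Replace $y_{\mathcal B}$ by $y_{\mathcal B}+(\hat A-Z)O^T$. The off-diagonal entries of the matrix multiplying $Z$ in (3) pass information between coefficients.

The estimator $\hat\theta$ is the series with the resulting coefficients. We reset it to zero if some $\tilde\Gamma$ is singular or if its $L^2$ norm exceeds $n$.

### 2.3. Asymptotic Properties

Conditions (C1)–(C3) of Section A.1 require bounded nondegenerate covariates, a smooth link, bounded moments and Lipschitz $\Gamma_\theta$ and $\Lambda_\theta$. Condition (C4) requires the quasi-likelihood to be a true likelihood.

Since $\Sigma_\theta$ can depend on $\theta$, we localize. Fix $\theta_g\in\mathcal G^p$ whose components have supremum norms and Lipschitz constants less than $B$, and let

$$R_n(\delta)=\inf_{\check\theta}\ \sup\big\{E_\theta\|\check\theta-\theta\|_W^2:\ \theta\in\Theta(\beta,\rho),\ \|\theta-\theta_g\|_\infty\le\delta\big\},$$

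where the infimum is over all estimators.

**Theorem 2.1.** *Assume (C1)–(C4) and put $\Sigma=\Sigma_{\theta_g}$. For every $\varepsilon>0$ and every sufficiently small $\delta>0$, there is a constant $C$ such that, for all $n$, $\beta$ and $\rho$,*

$$(1-\varepsilon)\mathcal P_n(\Sigma)-C/n\ \le\ R_n(\delta)\ \le\ (1+\varepsilon)\mathcal P_n(\Sigma)+C/n .$$

*The lower bound holds for every $\delta>0$, even if the law of $(\mathbf X,T)$ is known and the guide in (1) is known to be $\theta_g$. If $\Sigma_\theta$ does not depend on $\theta$, one may take $\delta=\infty$.*

Thus (2) gives the exact constant whenever the risk is of larger order than $1/n$. The next theorem shows that the qualities of the guides need not be known.

**Theorem 2.2.** *Assume (C1)–(C3) and take $L=\lceil\sqrt{\log n}\,\rceil$. There is a constant $C$ such that, for all $n\ge3$, all $\beta$ and $\rho$, all $0\preceq W\preceq I_p$ and all $\theta\in\Theta(\beta,\rho)$,*

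$$E_\theta\|\hat\theta-\theta\|_W^2\le\Big(1+\frac C{\sqrt{\log n}}\Big)\mathcal P_n(\Sigma_\theta)+\frac{C(\log n)^2}n .$$

**Remark 1.** The estimator does not involve $W$. Under (C4) it therefore attains the constant simultaneously for every coefficient, and every linear combination of coefficients, whose optimal risk is of larger order than $(\log n)^2/n$.

## 3. Efficiency of Guided Local Fitting

In this section (C1)–(C4) hold. We write $\Sigma=\Sigma_{\theta_g}=\Gamma^{-1}$ and $\mathcal P_n=\mathcal P_n(\Sigma)$.

With the additive correction and the Epanechnikov kernel, the estimator of Davenport et al. has asymptotic bias $h^2\eta''/10$ and variance $3\Sigma/(5nh)$. Suppose that all $\beta_j=2$. The matrix $\int\eta''\eta''^T$ then ranges over

$$\mathcal R=\{R\succeq0:\ R_{jj}\le\rho_j^2\text{ for all }j\}.$$

We define the worst-case first-order risk of their estimator, at its best bandwidth, by

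$$\mathcal A_n=\inf_h\Big\{\frac{h^4}{100}\max_{\mathcal R}\operatorname{tr}(WR)+\frac3{5nh}\int\operatorname{tr}(W\Sigma)\Big\}
=c_E\operatorname{Pin}\Big(2,\ \max_{\mathcal R}\sqrt{\operatorname{tr}(WR)},\ \int\operatorname{tr}(W\Sigma)\Big), \tag{4}$$

where $c_E=(6561\pi^4/409600)^{1/5}\approx1.093$. For a single curve, $\mathcal A_n$ is only 9.3% above the optimum.

For several curves, first take $W=e_je_j^T$ with $\rho_j>0$. Then $\mathcal A_n/\mathcal P_n=c_E\gamma_j$, where

$$\gamma_j=\operatorname{Pin}\Big(2,\rho_j,\int\Sigma_{jj}\Big)\Big/\mathcal P_n$$

is the gain available from the other guides. Define

$$c_{jk}^2=\frac{\int\Sigma_{jk}^2/\Sigma_{jj}}{\int\Sigma_{jj}},\qquad 
\tau_j=\min_{k\ne j:\ c_{jk}>0}\frac{\rho_k}{c_{jk}\rho_j},\qquad 
F_j=\frac{\int\Sigma_{jj}}{\int1/\Gamma_{jj}},$$

with $\min\emptyset=\infty$. The number $F_j$ is an integrated variance inflation factor.

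**Theorem 3.1.** *Let all $\beta_k=2$ and let $\rho_j>0$. For given $\rho$, the gain $\gamma_j$ does not depend on $n$.*

1. *If $\tau_j\ge1$, then $\gamma_j=1$.*
2. *If $\tau_j<1$, then $1<\gamma_j\le\min(\tau_j^{-2/5},F_j^{4/5})$. If $\rho_k=0$ for all $k\neq j$, then $\gamma_j=F_j^{4/5}$.*
3. *If $\tau_j<1$, $p=2$ and $\Sigma$ is constant, then*
$$\gamma_j\ge\{\tau_j^{1/5}+(1+\tau_j)^{1/5}F_j^{-2/5}\}^{-2}\ge\tfrac15\min(\tau_j^{-2/5},F_j^{4/5}).$$

Part 3 shows that both upper bounds in part 2 are sharp. For constant $\Sigma$, the other guides help $\theta_j$ exactly when some $k$ satisfies

$$\frac{\rho_k/\sqrt{\Sigma_{kk}}}{\rho_j/\sqrt{\Sigma_{jj}}}<\frac{|\Sigma_{jk}|}{\sqrt{\Sigma_{jj}\Sigma_{kk}}}.$$

In words, the ratio of the standardized guide errors must be smaller than the absolute correlation between the two local estimators.

The constant is also explicit when the coefficients differ greatly in difficulty. Let $N_k=(n\rho_k^2)^{1/(2\beta_k+1)}$, the effective number of parameters in $\eta_k$.

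**Theorem 3.2.** *Let $W=e_je_j^T$ and $\rho_j>0$. Suppose that, for each $k\ne j$, the ratio $N_k/N_j$ tends to zero or to infinity. Let $\mathcal H=\{j\}\cup\{k:N_k/N_j\to\infty\}$, and let $\Gamma_{\mathcal H}$ be the corresponding principal submatrix of $\Gamma$. Then*

$$\mathcal P_n\sim\operatorname{Pin}\Big(\beta_j,\ \rho_j,\ \int(\Gamma_{\mathcal H}^{-1})_{jj}\Big).$$

For fixed positive guide errors and distinct orders, $\mathcal H=\{k:\beta_k\le\beta_j\}$. A coefficient therefore pays for collinearity only with rougher coefficients. The smoothest one has the usual variance $\Sigma_{jj}$, while the roughest has $1/\Gamma_{jj}$, as if all the others were known.

Finally, consider $W=E(\mathbf X\mathbf X^T)$. In normal regression with $\mathbf X$ independent of $T$, the matrix $\Sigma(t)$ is a scalar multiple of $W^{-1}$.

**Theorem 3.3.** *Let all $\beta_k=2$, $\rho\neq0$, $W\succ0$ and $\Sigma(t)=v(t)W^{-1}$. Then*

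$$\mathcal P_n=\operatorname{Pin}\Big(2,1,\int v\Big)\max_{R\in\mathcal R}\operatorname{tr}\{(W^{1/2}RW^{1/2})^{1/5}\},
\qquad c_E\le\frac{\mathcal A_n}{\mathcal P_n}\le c_E\,p^{4/5}.$$

*The ratio equals $c_E$ if $W$ is diagonal and the numbers $W_{jj}\rho_j^2$ are equal. It equals $c_Ep^{4/5}$ if only one $\rho_j$ is positive.*

## 4. Examples

The following values are computed from the formulas above. In each example the link is the identity, the errors are standard normal, $T$ is uniform and independent of $\mathbf X=(1,X_1,\dots,X_q)^T$, and all $\beta_j=2$.

**Example 1: A centered covariate.** Let $q=1$ and $X_1\sim\mathrm{Unif}[-1,1]$, as in Example 2 of Davenport et al. Then $\Sigma$ is diagonal, so neither guide helps the other coefficient. For $W=E(\mathbf X\mathbf X^T)$, the ratio $\mathcal A_n/\mathcal P_n$ ranges from 1.09 to 1.90 as the guide errors vary.

**Example 2: An uncentered covariate.** Let $q=1$ and $X_1\sim\mathrm{Unif}[1,2]$, the covariate law in their Example 3. Then $c_{10}=3/2$, $c_{01}=9/14$ and $F_0=F_1=28$. The intercept guide helps the slope exactly when $\rho_0<3\rho_1/2$. If $\rho_0=0$, then $\mathcal A_n/\mathcal P_n=28^{4/5}c_E\approx15.7$ for the slope, even though the bandwidth in (4) is tuned for the slope alone.

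**Example 3: No single direction is least favorable.** Let the covariates be independent and centered, with $\operatorname{var}(X_k)=M^{-2k}$. Take $\rho_k=M^{-4k}$ and estimate $\sum_k\theta_k$. Each $\operatorname{Pin}(2,\rho_k,\Sigma_{kk})$ equals $P=\operatorname{Pin}(2,1,1)$, and the scalar cutoffs of Section A.1 are $\Omega_k=M^{-2k}\Omega_0$. Using the $k$th scalar maximizer in coordinate $k$ on $[\Omega_k/M^2,\Omega_k)$ gives $\mathcal P_n\ge\{p-O(M^{-2})\}P$.

Compare this with a submodel $\eta=u\,\xi(t)$, where $u$ is constant and is scaled so that $\max_k|u_k|/\rho_k=1$. Put $z=(u^T\Gamma u)^{2/5}$. The submodel has Pinsker risk $P(\sum_ku_k/z)^2$, and $|u_k|/z\le\min\{\rho_k/z,(\rho_k/z)^{-1/4}\}$. At most one $\rho_k/z$ lies in $(M^{-2},M^2)$, so this risk is at most $P(1+qM^{-1/2})^2$. As $M\to\infty$, the best such scalar bound misses (2) by a factor of at least $p-o(1)$.

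## 5. Discussion

We have determined the smallest integrated risk compatible with given guide errors. For second-order smoothness and no guide error below the threshold of Theorem 3.1, the first-order risk that Davenport et al. obtain for a single coefficient is within 9.3% of optimal. Once another guide passes the threshold, that guide can also be used to reduce variance, and no choice of their bandwidth recovers the gain.

The comparisons in Section 3 use the first-order formula (4), not the finite-sample risk of the local estimator. When $V$ is misspecified, Theorem 2.2 still holds, but we do not claim that its sandwich constant is optimal. We have not treated pointwise loss, nonlinear guide families or a growing number of coefficients. The factor multiplying $\mathcal P_n$ in Theorem 2.2 approaches one slowly, and the behavior of $\hat\theta$ in small samples remains to be studied.

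## Appendix A

### A.1. Assumptions, Definitions and Facts

- **(C1)** The law of $(\mathbf X,T)$ does not depend on $\theta$ or $n$. Both $\mathbf X$ and $f$ are bounded, and the eigenvalues of $f(t)E(\mathbf X\mathbf X^T\mid T=t)$ are bounded away from zero.
- **(C2)** The functions $\mu'$ and $V\circ\mu$ are positive and twice continuously differentiable on $\mathbb R$.
- **(C3)** Uniformly over the classes $\Theta(\beta,\rho)$, each conditional moment of $Y$ given $(\mathbf X,T)$ is bounded, the conditional variance is bounded away from zero, and $\Gamma_\theta$ and $\Lambda_\theta$ are Lipschitz in $t$.
- **(C4)** The conditional law of $Y$ belongs to a fixed regular natural exponential family with variance function $V$.

The normal model with known variance, the Poisson model and the Bernoulli model satisfy the conditions on the response under their canonical links.

We assume $W\preceq I_p$ without loss of generality. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|A\|_W^2=\operatorname{tr}(A^TWA)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

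Completing the square shows that, for every matrix $H$,

$$S:\Sigma\ \preceq\ (I_p-H)S(I_p-H)^T+H\Sigma H^T, \tag{A1}$$

with equality at $H=S(S+\Sigma)^{-1}$. Hence $S:\Sigma$ is increasing, concave and homogeneous of degree one in $(S,\Sigma)$, and $S:\Sigma\preceq\Sigma$. Multiplying either argument by $c\geq1$ therefore increases it by at most the factor $c$. For vectors $e$ and $h$, (A1) gives

$$e^T(S:\Sigma)e\le(e-h)^TS(e-h)+h^T\Sigma h. \tag{A2}$$

We also use

$$S:\Sigma=S^{1/2}(I_p+S^{1/2}\Sigma^{-1}S^{1/2})^{-1}S^{1/2},\qquad (s\,uu^T):\Sigma=\{s:(u^T\Sigma^{-1}u)^{-1}\}\,uu^T. \tag{A3}$$

The first identity is clear for invertible $S$ and extends by continuity. The second is a special case.

For the scalar problem with variance $v(t)$, define

$$\ell(\omega)=\{1-(\omega/\Omega)^\beta\}_+,\qquad s^*(t,\omega)=n^{-1}v(t)\{(\Omega/\omega)^\beta-1\}_+,$$

where $\Omega$ is determined by $\int\omega^{2\beta}s^*d\lambda=\rho^2$. Thus $\Omega\asymp(n\rho^2)^{1/(2\beta+1)}$. By (A1),

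$$s:(v/n)\le(1-\ell)^2s+\ell^2v/n\le(\omega/\Omega)^{2\beta}s+\ell^2v/n,$$

with equality throughout for $s=s^*$. So $s^*$ is a maximizer, and direct integration gives the value

$$\Omega^{-2\beta}\rho^2+n^{-1}\int\ell^2v\,d\lambda=\operatorname{Pin}\Big(\beta,\rho,\int v\Big). \tag{A4}$$

Taking $h=\ell e$ in (A2), we obtain for any constant vector $e$ that

$$\int\omega^{2\beta}e^TSe\,d\lambda\le\rho^2\quad\Longrightarrow\quad\int e^T(S:n^{-1}\Sigma)e\,d\lambda\le\operatorname{Pin}\Big(\beta,\rho,\int e^T\Sigma e\Big). \tag{A5}$$

### A.2. Proof of the Lower Bound in Theorem 2.1

Fix a small $\varepsilon>0$ and a feasible $S$. We use the basis of Section 2.2.1 with a large fixed $L$, and write $\Sigma_I=\Sigma(t_I)$. We also fix a large integer $k_*$ and a small $\alpha>0$. The requirements on these three numbers appear below and do not involve $n$, $\beta$, $\rho$ or $S$.

*Discretization.* The cells $I\times[\omega_k,\omega_{k+1})$ have $\lambda$-measure one. Index them by $\nu=(I,k)$. For $k\ge1$, let $S_\nu$ be $1-3\varepsilon$ times the average of $S$ over the cell. When $\rho_j>0$, put $w_{j\nu}=\omega_k^{2\beta_j}(S_\nu)_{jj}/\rho_j^2$, so that $\sum_\nu w_{j\nu}\le1-3\varepsilon$. When $\rho_j=0$, the $j$th row of $S_\nu$ vanishes, and so will the $j$th perturbation below. We omit such $j$ from the constraints.

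Discard the cells with $k<k_*$ and those with $\max_jw_{j\nu}>\alpha$. There are at most $Lk_*+p/\alpha$ of them, and each contributes at most $C/n$ to (2). For large $L$ we have $\Sigma(t)\preceq(1+\varepsilon)\Sigma_I$ on $I$. By concavity, some finite set of the remaining cells satisfies

$$\sum_\nu\operatorname{tr}\{W(S_\nu:n^{-1}\Sigma_I)\}\ge(1-5\varepsilon)\int\operatorname{tr}\{W(S:n^{-1}\Sigma)\}\,d\lambda-C/n. \tag{A6}$$

From now on $\nu$ ranges over this set.

*The prior.* Choose an even density $p_0$ on $\mathbb R$ with variance at most one, Fisher information at most $1+\varepsilon$, and $\sqrt{p_0}$ smooth and compactly supported. A smoothly truncated and rescaled normal density will do. For $z=(z_\nu)$ with $z_\nu\in\mathbb R^p$, put

$$Q_j(z)=\rho_j^{-2}\sum_\nu\omega_k^{2\beta_j}(S_\nu^{1/2}z_\nu)_j^2 .$$

Under the product of the densities $p_0$,

$$EQ_j\le1-3\varepsilon,\qquad \operatorname{var}(Q_j)\le C_\varepsilon\sum_\nu w_{j\nu}^2\le C_\varepsilon\alpha,\qquad|\nabla_{z_\nu}Q_j|\le C_\varepsilon\alpha .$$

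Let $\kappa:\mathbb R\to[0,1]$ be smooth, equal to one below $1-2\varepsilon$ and zero above $1-\varepsilon$. Our prior is the product density multiplied by $\prod_j\kappa(Q_j)^2$ and normalized. By Chebyshev's inequality, the normalizing constant is at least $1-C_\varepsilon\alpha$. Differentiating the square root of the prior density shows that, for small $\alpha$, its Fisher information in any unit direction of $z_\nu$ is at most

$$(\sqrt{1+\varepsilon}+C_\varepsilon\alpha)^2/(1-C_\varepsilon\alpha)\le1+2\varepsilon .$$

*The perturbation.* Take a smooth function with values in $[0,1]$ that vanishes near $0$ and $1$ and equals one on a subinterval of length $1-\varepsilon$. Let $\chi$ consist of rescaled copies of it on the intervals $I$. Set

$$\xi=\sum_\nu\phi_\nu S_\nu^{1/2}z_\nu,\qquad \eta=\chi\xi,\qquad\theta=\theta_g+\eta .$$

On each $I$ we have $\|\xi_j^{(\beta_j-r)}\|_2\le(\pi Lk_*)^{-r}\|\xi_j^{(\beta_j)}\|_2$ and $|\chi^{(r)}|\le C_\varepsilon L^r$ for $r\le\beta_j$. On the support of the prior, and for large $k_*$, Leibniz's rule gives

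$$\|\eta_j^{(\beta_j)}\|_2\le(1+C_\varepsilon/k_*)\rho_jQ_j^{1/2}\le\rho_j .$$

Because $\eta_j$ vanishes near the ends of each $I$ and $\beta_j\ge2$, both $|\eta_j|$ and $|\eta_j'|$ are at most $\bar\rho L^{-1/2}$. For large $L$, the prior is therefore supported in the class defining $R_n(\delta)$, and $\Gamma_\theta(t)\preceq(1+2\varepsilon)\Sigma_I^{-1}$ on $I$.

*The information bound.* Let $\check\theta$ have finite Bayes risk, and put $\Delta_\nu=W^{1/2}\int(\check\theta-\theta)\phi_\nu$. Let $\sigma_\nu$ be the gradient in $z_\nu$ of the joint log density of $z$ and the data. Integration by parts gives

$$E(\Delta_\nu\sigma_\nu^T)=d_\nu W^{1/2}S_\nu^{1/2},\qquad d_\nu=\int\chi\phi_\nu^2\ge1-2\varepsilon .$$

By (C4), the information about $z_\nu$ in the data is $nS_\nu^{1/2}(\int\chi^2\phi_\nu^2\Gamma_\theta)S_\nu^{1/2}$. The likelihood score has conditional mean zero, so the prior and data informations add:

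$$E(\sigma_\nu\sigma_\nu^T)\preceq \mathcal I_\nu:=(1+2\varepsilon)(I_p+nS_\nu^{1/2}\Sigma_I^{-1}S_\nu^{1/2}).$$

Expanding $E|\Delta_\nu-d_\nu W^{1/2}S_\nu^{1/2}\mathcal I_\nu^{-1}\sigma_\nu|^2\ge0$ and using (A3) yields the van Trees bound

$$E|\Delta_\nu|^2\ge\frac{(1-2\varepsilon)^2}{1+2\varepsilon}\operatorname{tr}\{W(S_\nu:n^{-1}\Sigma_I)\}.$$

By Bessel's inequality, the Bayes risk is at least $\sum_\nu E|\Delta_\nu|^2$. Apply (A6), take the supremum over $S$, and rename $\varepsilon$. ∎

### A.3. Proof of Theorem 2.2

Let $K$ be the total number of blocks over all intervals. We prove that, for a sufficiently large constant $L_0$ and all $L_0\le L\le\log n$,

$$E_\theta\|\hat\theta-\theta\|_W^2\le(1+C/L)\mathcal P_n(\Sigma_\theta)+C(L^2+K)/n, \tag{A7}$$

with $C$ independent of $L$. Since $K\le CL^2\log n$, this implies the theorem. The finitely many excluded values of $n$ are absorbed in $C$.

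*The pilot.* Fix a point $t_J$ in each bin. Consider $\Psi_J\{\theta(t_J)\}$ and the similarly normalized sums of $\mathbf X_i\mathbf X_i^T$ and $(a\mu')\{\mathbf X_i^T\theta(t_J)\}\mathbf X_i\mathbf X_i^T$. By Rosenthal's inequality, their centered moments of order $2r$ are $O\{(n_0|J|)^{-r}\}$ for every $r$, and $n_0|J|\ge cn^{3/4}/\log n$. With probability $1-O(n^{-3})$, all of them are therefore within $n^{-1/4}$ of their means.

On this event $\Psi_J\{\theta(t_J)\}=O(n^{-1/4})$. Since $\mu'>0$ and the Gram matrices are uniformly positive definite, we also have $|\Psi_J(b)-\Psi_J(b')|\ge c|b-b'|$ on $[-B,B]^p$. It follows that

$$\|\tilde\theta-\theta\|_\infty+\|\tilde\Gamma-\Gamma_\theta\|_\infty\le Cn^{-1/4}.$$

The complementary event contributes $O(1/n)$ to the risk, because $\|\hat\theta\|_2\le n$. We condition on a pilot sample in the good event. Taylor expansion gives

$$f(t)E(U\mid T=t)=\theta(t)-\tilde\theta(t)+r(t),\qquad\|r\|_\infty\le Cn^{-1/2},$$

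$$f(t)E(UU^T\mid T=t)=\Sigma_\theta(t)+O(n^{-1/4}),\qquad E(|U|^4\mid T)\le C .$$

In particular, $Ey_{Ik}=\int(\theta+r)\phi_{Ik}$.

*Noise in one block.* Fix a block with $m\ge1$, and now write $\Sigma_I=\Sigma_\theta(t_I)$. Put $G_i=U_i\psi(T_i)^T$ and $\bar G_i=G_i-EG_i$. Then $Z=A+\Xi$, where $A=\int(\theta+r)\psi^T$ and $\Xi=n_1^{-1}\sum_i\bar G_i$. The components of $\psi$ are orthonormal and $|\psi|^2\le2L|\mathcal B|\le Cn$. Consequently, for $x\in\mathbb R^m$,

$$E|\bar G_ix|^2\le C|x|^2,\qquad E\|G_i\|^4\le Cnm,\qquad\|EG_i\|^2\le Cn^{-1/2},$$

and

$$D:=E(\Xi\Xi^T)=(m/n)\{\Sigma_I+O(1/L)\}.$$

In $\Xi\Xi^T$, the terms with equal indices have total variance at most $Cn^{-3}E\|G_1\|^4\le Cm/n^2$. The terms with unequal indices form a degenerate $U$-statistic, with second moment at most $Cn^{-2}E\|\bar G_1\bar G_2^T\|^2\le Cm/n^2$. The matrix $\hat D$ obeys the first of these bounds and has bias $O(1/n)$. Let $\Pi$ project $\mathbb R^m$ onto the row space of $A$, which has dimension at most $p$. We conclude that

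$$\zeta=n\|\Xi\Pi\|^2+\frac{n^2}m\big(\|\Xi\Xi^T-D\|^2+\|\hat D-D\|^2\big)\quad\text{satisfies}\quad E\zeta\le C .$$

*An oracle inequality.* We claim that, for every $p\times p$ matrix $H$,

$$\|\hat A-A\|_W^2\le\|HZ-A\|_W^2+C\zeta/n. \tag{A8}$$

Let $c_0$ be a small constant, and suppose first that $\zeta>c_0m$. The definition of $\hat A$ always gives $\|\hat A-Z\|^2\le2\operatorname{tr}\hat D$. Hence

$$\|\hat A-A\|^2\le2\|\Xi\|^2+4\operatorname{tr}\hat D\le C(m+\sqrt{m\zeta})/n\le C\zeta/n .$$

Now suppose that $\zeta\le c_0m$, and put $D_1=\Xi(I_m-\Pi)\Xi^T$. Both $D_1$ and $\hat D$ are within $C\sqrt{m\zeta}/n$ of $D$. Since $ZZ^T=Z\Pi Z^T+D_1$, a small $c_0$ ensures that $ZZ^T\succeq c(m/n)I_p$ and that (3) is used.

Let $H^*=AZ^T(ZZ^T)^{-1}$. The rows of $H^*Z-A$ are orthogonal to those of $Z$, so $H^*$ minimizes $\|HZ-A\|_W$ for every $W$, and

$$\|\hat A-A\|_W^2=\|H^*Z-A\|_W^2+\|(\Xi Z^T-\hat D)(ZZ^T)^{-1/2}\|_W^2 .$$

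Here $\Xi Z^T-\hat D=\Xi\Pi Z^T+(D_1-\hat D)$, and $Z^T(ZZ^T)^{-1/2}$ has orthonormal columns. The last term is therefore at most $2\|\Xi\Pi\|^2+C(n/m)\|D_1-\hat D\|^2\le C\zeta/n$. This proves (A8).

Put $A_0=\int\theta\psi^T$ and $S_{I\mathcal B}=A_0A_0^T/m$, and choose $H=S_{I\mathcal B}(S_{I\mathcal B}+\Sigma_I/n)^{-1}$. The matrix $\Sigma_I^{-1/2}(I_p-H)\Sigma_I^{1/2}$ is a contraction, so $I_p-H$ is bounded. Also,

$$E\|HZ-A\|_W^2=\|(I_p-H)A\|_W^2+\operatorname{tr}(WHDH^T).$$

Use (A8), the equality case of (A1), and $(x+y)^2\le(1+1/L)x^2+(1+L)y^2$ to obtain

$$E\|\hat A-A\|_W^2\le(1+C/L)\,m\operatorname{tr}\{W(S_{I\mathcal B}:n^{-1}\Sigma_I)\}+CL\|A-A_0\|^2+C/n. \tag{A9}$$

*Summing over blocks.* Integrate $\int\eta_j\phi_{Ik}$ by parts $\beta_j$ times. As sequences in $k\in\mathcal B$, the boundary terms belong to $\mathcal D$, and so do the coefficients of $\theta_{jg}$. The remaining term is $\omega_k^{-\beta_j}d_{jIk}$, where, up to sign, $d_{jIk}$ is a sine or cosine coefficient of $\eta_j^{(\beta_j)}$. Let $\omega_{\mathcal B}$ be the smallest frequency in the block. Bessel's inequality gives

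$$\sum_{I,\mathcal B}\omega_{\mathcal B}^{2\beta_j}\,m\,(S_{I\mathcal B})_{jj}\le\sum_{I,k}d_{jIk}^2\le\rho_j^2. \tag{A10}$$

The rectangles $I\times[\omega_{\mathcal B},\omega_{\mathcal B}+\pi Lm)$ are disjoint and have $\lambda$-measure $m$. On each of them $\omega\le(1+1/L)\omega_{\mathcal B}$. By (A10), the function equal to $(1+1/L)^{-2\bar\beta}S_{I\mathcal B}$ on these rectangles and zero elsewhere is feasible. Since $\Sigma_\theta$ is Lipschitz and uniformly positive definite, the leading terms of (A9) sum to at most $(1+C/L)\mathcal P_n(\Sigma_\theta)$. The other terms sum to at most $CL\|r\|_2^2+CK/n$.

There are $O(L^2+K)$ unshrunk orthonormal directions, each with variance $O(1/n)$. The omitted frequencies of $\theta+r$ contribute $O(1/n)$, because $\theta$ is Lipschitz. Changing the target from $\theta+r$ to $\theta$ costs a factor $1+1/L$ and a term $CL/n$. Finally, the bound just obtained with $W=I_p$ shows that the norm of the series has bounded second moment. The reset to zero thus has conditional probability $O(n^{-2})$ and incurs a bounded loss. This proves (A7). ∎

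### A.4. Proof of the Upper Bound in Theorem 2.1

Take $L$ large and fixed, and let $N=\max\{N_j:W_{jj}>0\}$. Choosing $S=s^*e_je_j^T$ in (2) and using (A3) shows that $\mathcal P_n(\Sigma)\ge cN/n$, where $c$ depends on $W$.

Modify the estimator by stopping the block recursion at the first $k_b\ge N$. On each interval, collect the remaining indices below $\sqrt n$ in one final block, and set $\hat A=0$ there. By the argument for (A10), the sum of $\|A_0\|_W^2$ over these final blocks is zero if $N=0$, and is otherwise at most

$$\sum_{j:\,W_{jj}>0}\rho_j^2(\pi LN)^{-2\beta_j}\le\frac{pN}{nL^4}\le\frac C{L^4}\,\mathcal P_n(\Sigma).$$

The rest of Section A.3 is unchanged. Now $K\le CL^2\log(2+N)$, so the last term in (A7) is at most $\varepsilon\mathcal P_n(\Sigma)/2+C_{\varepsilon,L}/n$. Under (C4), $\|\theta-\theta_g\|_\infty\le\delta$ implies $\Sigma_\theta\preceq(1+C\delta)\Sigma$, and hence $\mathcal P_n(\Sigma_\theta)\le(1+C\delta)\mathcal P_n(\Sigma)$. Choosing $L$ large and $\delta$ small completes the proof. The restriction on $\delta$ is unnecessary if $\Sigma_\theta\equiv\Sigma$. ∎

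### A.5. Proof of Theorem 3.1

The substitution $S(t,\omega)=n^{-1}S_1(t,n^{-1/5}\omega)$ shows that $\mathcal P_n=n^{-4/5}\mathcal P_1$, so $\gamma_j$ is free of $n$. By (A5), $\gamma_j\ge1$. Let $s^*$, $\ell$ and $\Omega$ correspond to $v=\Sigma_{jj}$ and $\rho_j$, and put $u=\Sigma e_j/\Sigma_{jj}$.

*Part 1.* Take $S=s^*uu^T$. Since $u_j=1$ and $u^T\Gamma u=1/\Sigma_{jj}$, (A3) shows that its value in (2) is $\operatorname{Pin}(2,\rho_j,\int\Sigma_{jj})$. Moreover $\int\omega^4S_{kk}\,d\lambda=c_{jk}^2\rho_j^2$. Thus $S$ is feasible when $\tau_j\ge1$.

*Part 2.* Choose $k$ with $\rho_k<c_{jk}\rho_j$. For small $x\ge0$, let

$$w_x(t)=\{1-xu_k(t)^2\}^{1/2}e_j+x\,u_k(t)e_k .$$

By the Cauchy–Schwarz inequality, $w_xw_x^T\preceq e_je_j^T+x\,e_ke_k^T$. Put $h_x=e_j-(\omega/\Omega)^2w_x$ for $\omega<\Omega$, and $h_x=0$ otherwise. Then (A2) gives

$$\mathcal P_n\le\Phi(x):=\Omega^{-4}(\rho_j^2+x\rho_k^2)+n^{-1}\int h_x^T\Sigma h_x\,d\lambda .$$

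By (A4), $\Phi(0)=\operatorname{Pin}(2,\rho_j,\int\Sigma_{jj})$. The derivative of $h_x^T\Sigma h_x$ at zero is $-\ell\,(\omega/\Omega)^2\Sigma_{jk}^2/\Sigma_{jj}$, and the equation defining $\Omega$ reads $n^{-1}\int\ell\,(\omega/\Omega)^2\Sigma_{jj}\,d\lambda=\Omega^{-4}\rho_j^2$. Therefore

$$\Phi'(0)=\Omega^{-4}(\rho_k^2-c_{jk}^2\rho_j^2)<0,$$

and $\gamma_j>1$.

The construction of part 1, with $\tau_j\rho_j$ in place of $\rho_j$, is feasible and gives $\gamma_j\le\tau_j^{-2/5}$. By (A3), the best choice of the form $S=s\,e_je_j^T$ has value $\operatorname{Pin}(2,\rho_j,\int1/\Gamma_{jj})$, so $\gamma_j\le F_j^{4/5}$. If the other guide errors vanish, every feasible $S$ has this form.

*Part 3.* Let $k$ be the other index and put $b=\Sigma_{jk}/\Sigma_{kk}$. Then $|b|\rho_k\le\tau_j\rho_j$. Write $e_j=(e_j-be_k)+be_k$. For the first vector, (A5) applies with radius $(1+\tau_j)\rho_j$ and variance $\Sigma_{jj}/F_j$. For the second, it applies with radius $\tau_j\rho_j$ and variance at most $\Sigma_{jj}$. Minkowski's inequality gives

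$$\gamma_j^{-1/2}\le(1+\tau_j)^{1/5}F_j^{-2/5}+\tau_j^{1/5}.$$

The final inequality follows from $(1+2^{1/5})^2<5$. ∎

### A.6. Proof of Theorem 3.2

Let $v=(\Gamma_{\mathcal H}^{-1})_{jj}$, and let $u$ equal $\Gamma_{\mathcal H}^{-1}e_j/v$ on $\mathcal H$ and zero elsewhere. Then $u_j=1$ and $u^T\Gamma u=1/v$. Take $s^*$, $\ell$ and $\Omega\asymp N_j$ from the scalar problem for $(\beta_j,\rho_j,v)$, and denote its value by $P\asymp N_j/n$. Fix $\varepsilon\in(0,1)$.

For the lower bound, take $S=s^*uu^T1\{\omega\ge\varepsilon\Omega\}$. By (A3), its value is at least $(1-C\varepsilon)P$. For $k\in\mathcal H\setminus\{j\}$,

$$\int\omega^{2\beta_k}S_{kk}\,d\lambda\le C_\varepsilon N_j^{2\beta_k+1}/n=o(\rho_k^2),$$

so $S$ is eventually feasible.

For the upper bound, put $b=v\Gamma u$. Then $b-e_j$ is bounded and vanishes on $\mathcal H$, and $b^T\Sigma b=v$. The frequencies below $\varepsilon\Omega$ contribute at most $C\varepsilon P$ to (2). At the other frequencies, (A2) with $h=\ell b$ bounds the integrand by

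$$(1+\varepsilon)(1-\ell)^2S_{jj}+\ell^2v/n+C_\varepsilon\sum_{k\notin\mathcal H}S_{kk}.$$

By (A4), the first two terms integrate to at most $(1+\varepsilon)P$. For $k\notin\mathcal H$, the integral of $S_{kk}$ over these frequencies is at most $\rho_k^2(\varepsilon\Omega)^{-2\beta_k}=o(P)$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### A.7. Proof of Theorem 3.3

For feasible $S$, the matrix $R=\int\omega^4S\,d\lambda$ lies in $\mathcal R$. Let $r_i$ and $o_i$ be the eigenvalues and orthonormal eigenvectors of $W^{1/2}RW^{1/2}$. The vectors $b_i=W^{1/2}o_i$ satisfy $W=\sum_ib_ib_i^T$, $b_i^TRb_i=r_i$ and $b_i^T\Sigma b_i=v$. By (A5), the value of $S$ is at most

$$\sum_i\operatorname{Pin}\Big(2,\sqrt{r_i},\int v\Big)=\operatorname{Pin}\Big(2,1,\int v\Big)\sum_ir_i^{1/5}.$$

Conversely, given $R\in\mathcal R$, let $s_i^*$ be the scalar maximizer with radius $\sqrt{r_i}$. Then $S=W^{-1/2}(\sum_is_i^*o_io_i^T)W^{-1/2}$ satisfies $\int\omega^4S\,d\lambda=R$ and attains this value. This proves the formula for $\mathcal P_n$.

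By (4),

$$\frac{\mathcal A_n}{\mathcal P_n}=c_E\,p^{4/5}\,\frac{\max_{\mathcal R}(\sum_ir_i)^{1/5}}{\max_{\mathcal R}\sum_ir_i^{1/5}}.$$

The two bounds follow from $(\sum_ir_i)^{1/5}\le\sum_ir_i^{1/5}\le p^{4/5}(\sum_ir_i)^{1/5}$. In the first equality case, $R=\operatorname{diag}(\rho_j^2)$ maximizes $\sum_ir_i$ and makes all $r_i$ equal. In the second, every $R\in\mathcal R$ has rank at most one. ∎
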